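\documentclass[12pt, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[left=3.2cm, right=3.2cm, top=3.2cm, bottom=3.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\setlist[enumerate]{label={\rm (\roman*)}}

\title[Regret and majority representations of cones]{Regret and majority representations of cones and expected utility without transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
We show that a normed space $X$ has an equivalent locally uniformly rotund norm if and only if every closed cone $C\subseteq X$, convex or not, can be written as
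$$
C=\Big\{x\in X: \sup_{y\in U}\langle x,y\rangle\ge \sup_{y\in V}\langle -x,y\rangle\Big\}
$$
with two bounded sets $U,V\subseteq X^\prime$. If $C\cup(-C)=X$, one can then take $U=V$. We also show that a separable metrizable locally convex space is nuclear if and only if every closed cone with $C\cup(-C)=X$ is the outcome of a majority vote among continuous linear functionals.

These results identify what is left of the expected utility theorem when transitivity is dropped. A preference over lotteries on a compact metric space is complete, continuous, and satisfies the independence axiom if and only if it is the pairwise minimax regret rule of a single compact convex set of continuous utilities. With finitely many prizes, these preferences are also exactly the majority relations of absolutely continuous populations of expected utility maximizers.
\end{abstract}
\maketitle
\thispagestyle{empty}

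\section{Introduction}\label{sec:intro}

Since the work of Aumann \cite{Aumann}, preferences over lotteries which satisfy the independence axiom have been studied through cones of signed measures. If the preference is transitive, the cone is convex. For continuous preferences and compact metric prize spaces, separation then gives the expected multi-utility theorem of Dubra, Maccheroni, and Ok \cite{DMO}; see \cite{Evren08, Leonetti} for other domains. Without transitivity the cone may have any shape. For this case, Hara, Ok, and Riella \cite{HOR} introduced coalitional representations, and described how each of the remaining axioms is reflected in them. Leonetti and Principi \cite{LP} then proved that every cone $C$ containing $0$ in a locally convex Hausdorff space $X$ has the form
\begin{equation}\label{eq:coalitional}
C=\{x\in X:\ \forall K\in\mathscr{K},\ \exists y\in K,\ \langle x,y\rangle\ge 0\}
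\end{equation}
for a family $\mathscr{K}$ of subsets of $X^\prime$. In their results, closed cones in Banach spaces correspond to families of weak$^\star$ compact convex sets, and cones with $C\cup(-C)=X$ to pairwise intersecting families \cite[Theorems 3.14 and 3.1]{LP}.

The family in \eqref{eq:coalitional} is infinite in general: the canonical one has a member for each ray outside $C$. Thus \eqref{eq:coalitional} does not tell whether the von Neumann--Morgenstern axioms, without transitivity, characterize a definite decision rule.

We show that they do. Let $Z$ be a compact metric space. A relation $\succeq$ between lotteries on $Z$ is complete, continuous, and satisfies the independence axiom if and only if there is \emph{one} compact convex set $W\subseteq \mathrm{C}(Z)$ such that
\begin{equation}\label{eq:introregret}
p\succeq q\quad\Longleftrightarrow\quad \max_{u\in W}\,(\mathbf{E}_p[u]-\mathbf{E}_q[u])\ \ge\ \max_{u\in W}\,(\mathbf{E}_q[u]-\mathbf{E}_p[u]),
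\end{equation}
see Theorem \ref{thm:compact}. This is Savage's minimax regret criterion \cite{Savage}, applied to pairs by an agent who is unsure of her utility. If completeness is dropped as well, it is enough to allow different sets on the two sides.

Behind \eqref{eq:introregret} there is a geometric fact, which is our main result: two sets of functionals suffice for all closed cones of a normed space exactly when the space has an equivalent locally uniformly rotund norm (Theorem \ref{thm:main}). In Section \ref{sec:majority} we settle the same question for majority voting, the other classical source of cycles. For separable metrizable locally convex spaces, the relevant property turns out to be nuclearity (Theorem \ref{thm:nuclear}).

In Section \ref{sec:appl} we prove \eqref{eq:introregret} and find the scope of both rules. For complete continuous preferences satisfying the independence axiom, with a separable metric prize space $Z$, we obtain that:
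\begin{enumerate}
\item a regret representation by a uniformly bounded set of continuous utilities, with suprema in place of maxima, always exists (Theorem \ref{thm:separable});
\item this set can always be chosen equicontinuous if and only if $Z$ is compact or discrete (Proposition \ref{prop:equicontinuous});
\item all such preferences are majority relations of expected utility maximizers with bounded continuous utilities if and only if $Z$ is finite (Theorem \ref{thm:mcgarvey}).
\end{enumerate}
We end with simple lotteries, Anscombe--Aumann acts, and $\ell_\infty$.

Representations by a single set were known under convexity assumptions: for transitive preferences \cite{DMO, Evren14}, and for complete preferences with a transitive strict part, see \cite{LT}, \cite[Theorem 5]{HOR}, and \cite[Corollary 3.16]{LP}. Minimax regret with a set of priors has been axiomatized, from choices over menus, by Hayashi \cite{Hayashi} and Stoye \cite{Stoye}. Item (iii) is an expected utility counterpart of the theorem of McGarvey \cite{McGarvey}, by which every complete relation on a finite set is a majority relation.

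On the geometric side, the closest results are the characterizations of locally uniformly rotund renormability through small slices by Molt\'o, Orihuela, and Troyanski \cite{MOT} and Raja \cite{Raja}. We borrow from renorming theory the device of summing squares of convex functions, cf. \cite{DGZ}, and from Stone \cite{Stone} the construction of $\sigma$-disjoint open covers. In finite dimension, our two representations of cones could also be derived from classical facts: smooth functions on the sphere are differences of support functions \cite[Section 1.7]{Schneider}, and smooth odd ones are hemispherical transforms \cite{Rubin}. The latter transform is used for random coefficient models in \cite{GK}. Our proofs use neither fact.

\section{Main Results}\label{sec:main}

Let $X$ and $Y$ be real vector spaces with a bilinear pairing $\langle\cdot,\cdot\rangle$. If $X$ is a topological vector space, then $Y$ is its dual $X^\prime$ unless we say otherwise, and ``closed'' refers to the given topology of $X$. In the dual of a normed space, ``bounded'' means norm-bounded.

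A \emph{cone} is a nonempty set $C\subseteq X$ which is stable under multiplication by positive scalars. We call it \emph{complete} if $C\cup(-C)=X$. In that case its \emph{strict part} is
$$
P:=X\setminus(-C).
$$
The strict parts of complete cones are exactly the sets $P$, possibly empty, which are stable under positive scalars and satisfy $P\cap(-P)=\emptyset$. The cone is closed if and only if $P$ is open. If $g:X\to\mathbf{R}$ is odd, then $C=\{g\ge 0\}$ is equivalent to $P=\{g>0\}$.

For a nonempty $U\subseteq Y$, we write $h_U(x):=\sup_{y\in U}\langle x,y\rangle$. This function does not change if $U$ is replaced with its convex hull $\mathrm{co}(U)$ or with its $\sigma(Y,X)$-closure.

\begin{defi}
Let $U,V\subseteq Y$ be nonempty sets such that $h_U$ and $h_V$ are finite. The cone \emph{represented by the pair} $(U,V)$ is
$$
C(U,V):=\{x\in X:\ h_U(x)\ge h_V(-x)\}.
$$
\end{defi}

Every cone $C(W,W)$ is complete. Also, $C(U,V)$ is closed if $X$ is normed and $U,V$ are bounded.

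Recall that a norm $N$ is \emph{locally uniformly rotund} (LUR) if $N(x_n-x)\to 0$ whenever $N(x_n)=N(x)=1$ for all $n$ and $N(x+x_n)\to 2$.

\begin{thm}\label{thm:main}
For a normed space $X$, the following are equivalent\textup{:}
\begin{enumerate}
\item\label{m1} $X$ admits an equivalent LUR norm\textup{;}
\item\label{m2} there is a bounded weak$^\star$ compact convex $V\subseteq X^\prime$ such that every closed cone equals $C(U,V)$ for some weak$^\star$ compact convex $U\subseteq V$\textup{;}
\item\label{m3} every closed cone equals $C(U,V)$ for some bounded $U,V\subseteq X^\prime$\textup{;}
\item\label{m4} every closed complete cone equals $C(W,W)$ for some bounded $W\subseteq X^\prime$.
\end{enumerate}
\end{thm}

The proof rests on two lemmas, stated in the generality needed in Section \ref{sec:appl}.

\begin{lem}\label{lem:symmetric}
If $C=C(U,V)$ is complete, then $C=C(W,W)$, where
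$$
W:=U+\mathrm{co}(V\cup(-U)).
$$
\end{lem}
\begin{proof}
Define $g(x):=h_U(x)-\max\{h_V(-x),h_U(x)\}$. Then $g\le 0$ and $C=\{g=0\}$. Since $h_W(x)=h_U(x)+\max\{h_V(x),h_U(-x)\}$, we have
$$
h_W(x)-h_W(-x)=g(x)-g(-x).
$$
If $x\in C$, the right side equals $-g(-x)\ge 0$. If $x\notin C$, then $-x\in C$, and it equals $g(x)<0$.
\end{proof}

Note that $W$ is compact and convex whenever $U$ and $V$ are.

\begin{lem}\label{lem:rotund}
Suppose that $Y$ is a Banach space on which each $\langle x,\cdot\rangle$ is continuous. Let $V\subseteq Y$ be a closed bounded symmetric convex set such that $N:=h_V$ is a norm on $X$. Let $C\subseteq X$ be a cone containing $0$ such that, for all $x\in X$ and all sequences $(c_n)$ in $C$,
\begin{equation}\label{eq:rotund}
N(x)=N(c_n)=1\ \text{ and }\ N(x+c_n)\to 2\quad\Longrightarrow\quad x\in C.
\end{equation}
Then $C=C(U,V)$ for some nonempty convex $U\subseteq V$.
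\end{lem}
\begin{proof}
If $C=\{0\}$, take $U=\{0\}$. Otherwise, for $n\ge 1$, consider the nonempty set
$$
U_n:=\{y\in V:\ \langle c,y\rangle>1-1/n\ \text{ for some }c\in C\text{ with }N(c)=1\}.
$$
Let $U$ be the convex hull of all sums $\sum_n 2^{-n}y_n$ with $y_n\in U_n$. Then $U\subseteq V$ and $h_U=\sum_n2^{-n}h_{U_n}$, where $h_{U_n}\le N$. Hence a vector $x$ with $N(x)=1$ belongs to $C(U,V)$ if and only if $h_{U_n}(x)=1$ for all $n$.

This holds if $x\in C$, because then $U_n$ contains every $y\in V$ with $\langle x,y\rangle>1-1/n$. Conversely, suppose that it holds. Pick $y_n\in U_n$ with $\langle x,y_n\rangle>1-1/n$, and then $c_n\in C$ with $N(c_n)=1$ and $\langle c_n,y_n\rangle>1-1/n$. We get $2\ge N(x+c_n)>2-2/n$, so $x\in C$ by \eqref{eq:rotund}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\ref{m1} $\implies$ \ref{m2}. Let $V$ be the dual unit ball of an equivalent LUR norm. Every closed cone contains $0$ and satisfies \eqref{eq:rotund}. Apply Lemma \ref{lem:rotund} and replace $U$ with its weak$^\star$ closure.

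\medskip

\ref{m2} $\implies$ \ref{m3} $\implies$ \ref{m4}. The first implication is trivial, and the second one is Lemma \ref{lem:symmetric}.

\medskip

\ref{m4} $\implies$ \ref{m1}. We build the norm from countably many complete cones whose strict parts have narrow connected components.

Fix a well-ordering $\prec$ of the unit sphere $S$, and write $\hat x:=x/\|x\|$ for $x\neq 0$. For $s\in S$, let $d_s$ be the distance from the set $\{\pm t: t\prec s\}$, with $d_s:=\infty$ if this set is empty. For each rational $r\in(0,1)$, define the open sets
$$
P_{r,s}:=\{x\neq 0:\ \|\hat x-s\|<r<d_s(\hat x)\},\qquad P_r:=\bigcup\nolimits_{s\in S}P_{r,s}.
$$
For fixed $r$, all the sets $P_{r,s}$ and $-P_{r,s}$ are pairwise disjoint. Indeed, if $t\prec s$ and $x\in\pm P_{r,t}$, then $d_s(\hat x)=d_s(-\hat x)<r$, so $x\notin\pm P_{r,s}$. Moreover, a point of $P_{r,s}\cap(-P_{r,s})$ would give $2\le\|\hat x-s\|+\|\hat x+s\|<2r$.

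Thus $P_r$ is the strict part of a closed complete cone. By \ref{m4}, there is a bounded $W_r\subseteq X^\prime$ such that, with $h_r:=h_{W_r}$,
\begin{equation}\label{eq:Pr}
P_r=\{x\in X:\ h_r(x)>h_r(-x)\}.
\end{equation}
Adding a large ball to $W_r$ and rescaling preserves \eqref{eq:Pr}, so we can assume $0\le h_r\le\|\cdot\|$. Choose summable weights $\alpha_r>0$ and set
$$
N(x):=\Big(\|x\|^2+\sum\nolimits_r\alpha_r\big(h_r(x)^2+h_r(-x)^2\big)\Big)^{1/2}.
$$
This function is even, and it is an $\ell_2$-sum of nonnegative sublinear functions. Hence it is a norm, clearly equivalent to $\|\cdot\|$.

Suppose that $N(x)=N(x_n)=1$ and $N(x+x_n)\to2$. If $h$ is any of the functions $\|\cdot\|$, $h_r(\cdot)$, $h_r(-\,\cdot)$, then
$$
2h(x)^2+2h(x_n)^2-h(x+x_n)^2\ge (h(x)-h(x_n))^2\ge 0.
$$
The weighted sum of the left sides is $4-N(x+x_n)^2$, which tends to $0$. Therefore both $h(x_n)$ and $h((x+x_n)/2)$ tend to $h(x)$. Now, a convex function on $[0,1]$ with absolute value at most $\delta$ at $0$, $1/2$, and $1$ has absolute value at most $3\delta$ everywhere. It follows that
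\begin{equation}\label{eq:segment}
\sup\nolimits_{z\in[x,x_n]}|h(z)-h(x)|\to 0.
\end{equation}

Fix $\varepsilon\in(0,1)$, and let $s$ be the first point of $S$ at distance less than $\varepsilon$ from $\{\pm\hat x\}$. Changing the signs of $x$ and of all $x_n$ if necessary, we have $\|\hat x-s\|<\varepsilon\le d_s(\hat x)$. Hence $x\in P_{r,s}$ for some rational $r<\varepsilon$. By \eqref{eq:Pr} and \eqref{eq:segment}, the whole segment $[x,x_n]$ lies in $P_r$ for large $n$. Being connected, it lies in $P_{r,s}$, so that $\|\hat x_n-\hat x\|<2\varepsilon$. Thus $\hat x_n\to\hat x$. Since also $\|x_n\|\to\|x\|$, we conclude that $x_n\to x$.
\end{proof}

Separable normed spaces have equivalent LUR norms by a theorem of Kadets, and weakly compactly generated Banach spaces by a theorem of Troyanski, while $\ell_\infty$ has none; see \cite[Chapters II and VII]{DGZ}. Hence:

\begin{cor}\label{cor:spaces}
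Properties \ref{m2}--\ref{m4} hold in all separable normed spaces and in all weakly compactly generated Banach spaces, in particular in the reflexive ones. They all fail in $\ell_\infty$.
\end{cor}

\begin{rmk}
The representing pair is not unique: adding the same bounded symmetric set to $U$ and to $V$ leaves $C(U,V)$ unchanged.
\end{rmk}

\section{Characterization of spaces with majority representations}\label{sec:majority}

We endow $Y$ with the $\sigma$-algebra generated by the maps $\langle x,\cdot\rangle$, $x\in X$. A probability measure $\mu$ on $Y$ is regarded as an electorate, and its \emph{margin} at $x$ is
$$
M_\mu(x):=\int\sgn\langle x,y\rangle\,\mathrm{d}\mu(y)=\mu\{y:\langle x,y\rangle>0\}-\mu\{y:\langle x,y\rangle<0\}.
$$

\begin{defi}
A cone $C\subseteq X$ is a \emph{majority cone} if $C=\{M_\mu\ge0\}$ for some probability measure $\mu$ on $Y$.
\end{defi}

Since $M_\mu$ is odd, majority cones are complete. The next result says when all closed complete cones arise in this way.

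\begin{thm}\label{thm:nuclear}
Let $X$ be a locally convex Hausdorff space.
\begin{enumerate}
\item\label{n1} If $X$ is nuclear and hereditarily Lindel\"of, then every closed complete cone is a majority cone. If $X$ is finite-dimensional, $\mu$ can be chosen absolutely continuous.
\item\label{n2} If $X$ is separable and metrizable, and every closed complete cone is a majority cone, then $X$ is nuclear.
\end{enumerate}
In particular, for separable metrizable $X$, nuclearity is necessary and sufficient.
\end{thm}

We use two standard facts, see \cite[Sections 4.1, 8.4, and 8.6]{Pietsch}.
\begin{enumerate}[label={\rm (N\arabic*)}]
\item\label{N1} If $X$ is nuclear and $\rho$ is a continuous seminorm, there are an equicontinuous sequence $(y_i)$ in $X^\prime$ and reals $\tau_i\ge0$ with $\sum_i\sqrt{\tau_i}<\infty$ such that $\rho(x)\le\sum_i\tau_i|\langle x,y_i\rangle|$ for all $x$.
\item\label{N2} $X$ is nuclear if, for each continuous seminorm $\rho$, there are a neighborhood $O$ of $0$ and a finite Radon measure $\nu$ on its weak$^\star$ compact polar $O^\circ$ such that $\rho(x)\le\int|\langle x,y\rangle|\,\mathrm{d}\nu(y)$ for all $x$.
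\end{enumerate}

The first lemma produces an electorate which is exactly tied outside a prescribed open cone and its opposite. It plays the role of the pairs of voters in \cite{McGarvey}.

\begin{lem}\label{lem:bump}
Let $X$ be nuclear, let $P\subseteq X\setminus\{0\}$ be an open cone, and fix $e\in P$. Then there is a probability measure $\mu$ on $X^\prime$ such that $\{M_\mu>0\}$ is a neighborhood of $e$ contained in $P$. If $X$ is finite-dimensional, $\mu$ can be chosen absolutely continuous.
\end{lem}
\begin{proof}
Pick $f\in X^\prime$ with $f(e)=1$ and a continuous seminorm $\rho$ with $e+\{\rho\le1\}\subseteq P$. Take $(y_i)$ and $(\tau_i)$ as in \ref{N1}, and set $\lambda_i:=\sqrt{\tau_i}\sum_j\sqrt{\tau_j}$. Then $\sum_i\lambda_i<\infty$ and
\begin{equation}\label{eq:box}
\rho(z)\le\sup\nolimits_i\lambda_i|\langle z,y_i\rangle|\quad\text{for all }z\in X.
\end{equation}

Let $\theta\ge0$ be a smooth even function supported in $[-\frac12,\frac12]$ with $\int\theta^2=1$. The convolution $\chi:=\theta*\theta$ is nonnegative and supported in $[-1,1]$. It is the characteristic function of a symmetric random variable $\xi$, whose density is proportional to the square of the Fourier transform of $\theta$. In particular, $\mathbf{E}|\xi|<\infty$. Let $(\xi_i)$ be independent copies of $\xi$. Almost surely $\sum_i\lambda_i|\xi_i|<\infty$, so $b:=\sum_i\lambda_i\xi_iy_i$ is a random element of $X^\prime$. Its characteristic functional
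$$
\Phi(z):=\mathbf{E}[\cos\langle z,b\rangle]=\prod\nolimits_i\chi(\lambda_i\langle z,y_i\rangle)
$$
is nonnegative, and it vanishes on $\{\rho>1\}$ by \eqref{eq:box}. It is positive near $0$, because $(y_i)$ is equicontinuous and $\Phi(z)\ge1-\mathbf{E}|\xi|\sum_i\lambda_i|\langle z,y_i\rangle|$.

To pass from cosines to signs, we average over dilations. Fix a smooth probability density $k$ supported in $[1,2]$, and consider the Schwartz function $\psi(t):=\int\cos(st)k(s)\,\mathrm{d}s$. Then
$$
G(z):=\mathbf{E}[\psi(\langle z,b\rangle)]=\int\Phi(sz)k(s)\,\mathrm{d}s
$$
is again nonnegative, zero on $\{\rho>1\}$, and positive near $0$. In addition,
\begin{equation}\label{eq:psi}
\int\psi^\prime(a)\,\mathrm{d}a=0\quad\text{and}\quad\int\sgn(t-a)\psi^\prime(a)\,\mathrm{d}a=2\psi(t)\quad\text{for all }t\in\mathbf{R}.
\end{equation}

Let $a$ be a random variable independent of $b$ with density $|\psi^\prime|/\kappa$, where $\kappa:=\int|\psi^\prime|$, and let $\mu$ be the law of
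$$
y:=\sgn(\psi^\prime(a))\,\big(b-(\langle e,b\rangle+a)f\big).
$$
If $f(x)=0$, then $M_\mu(x)=0$ by the first identity in \eqref{eq:psi}. If $f(x)\neq0$, set $z:=x/f(x)-e$. Then $\langle x,y\rangle=\sgn(\psi^\prime(a))f(x)(\langle z,b\rangle-a)$, and the second identity gives
$$
M_\mu(x)=\frac{2}{\kappa}\,\sgn(f(x))\,G\Big(\frac{x}{f(x)}-e\Big).
$$
Hence $M_\mu>0$ near $e$. Also, $M_\mu(x)>0$ forces $f(x)>0$ and $\rho(z)\le1$, so that $x\in P$.

If $X$ is finite-dimensional, choose $\rho$ to be a norm. By \eqref{eq:box}, the vectors $\lambda_iy_i$ span $X^\prime$, so $b$ has a density. Since the linear map $(b,a)\mapsto b-(\langle e,b\rangle+a)f$ is onto $X^\prime$, the law of $y$ vanishes on Lebesgue null sets.
\end{proof}

The second lemma holds for an arbitrary pairing.

\begin{lem}\label{lem:stable}
If $M_\mu(e)>0$, there is $\delta>0$ such that, for all $z\in X$,
$$
\mu\{y:|\langle z,y\rangle|\ge\delta\}<\delta\quad\Longrightarrow\quad\max\{M_\mu(e+z),M_\mu(e-z)\}>0.
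$$
\end{lem}
\begin{proof}
Set $\eta:=M_\mu(e)$ and pick $\delta\in(0,\eta/2)$ with $\mu\{y:0<|\langle e,y\rangle|\le\delta\}<\eta/2$. The quantity
$$
\sgn\langle e+z,y\rangle+\sgn\langle e-z,y\rangle-2\sgn\langle e,y\rangle
$$
has absolute value at most $2$. It vanishes if $\langle e,y\rangle=0$ or $|\langle z,y\rangle|<|\langle e,y\rangle|$. For $z$ as in the statement, it therefore vanishes outside a set of measure less than $\eta$. Integrating, we get $M_\mu(e+z)+M_\mu(e-z)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nuclear}]
\ref{n1}. Let $P$ be the strict part of a closed complete cone. If $P=\emptyset$, any symmetric $\mu$ works. Otherwise, Lemma \ref{lem:bump} and the Lindel\"of property give probability measures $(\mu_n)_{n\ge1}$ with $P=\bigcup_n\{M_{\mu_n}>0\}$. Each $M_{\mu_n}$ is nonpositive outside $P$. It is nonnegative on $P$, since it is odd and $P\cap(-P)=\emptyset$. Hence $\mu:=\sum_n2^{-n}\mu_n$ satisfies $P=\{M_\mu>0\}$. It is absolutely continuous if all $\mu_n$ are.

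\medskip

\ref{n2}. Assume $X\neq\{0\}$, and let $\rho$ be a continuous seminorm. Pick $e\neq0$ and $f\in X^\prime$ with $f(e)>\rho(e)$. The open set $P:=\{f>\rho\}$ is the strict part of a closed complete cone, so $P=\{M_\mu>0\}$ for some $\mu$. Let $\delta$ be given by Lemma \ref{lem:stable}.

Since $X$ is separable and metrizable, $X^\prime$ is the union of an increasing sequence of polars of open neighborhoods of $0$. These polars are measurable, weak$^\star$ compact, and metrizable, and $\mu$ restricts to a Radon measure on each of them. Choose one of them, $O^\circ$, which contains $f$ and has measure greater than $1-\delta/2$. Set $\sigma(x):=\int_{O^\circ}|\langle x,y\rangle|\,\mathrm{d}\mu(y)$.

Let $z\in\ker f$ satisfy $\sigma(z)<\delta^2/2$. By Markov's inequality and Lemma \ref{lem:stable}, one of the vectors $e\pm z$ lies in $P$, whence $\rho(z)<2f(e)$. By homogeneity, $\rho$ is bounded by a multiple of $\sigma$ on $\ker f$. Writing $x=z+ef(x)/f(e)$, we find a constant $c$ such that $\rho(x)\le c(\sigma(x)+|f(x)|)$ for all $x\in X$. Thus \ref{N2} applies with $\nu:=c(\mu|_{O^\circ}+\delta_f)$, where $\delta_f$ is the point mass at $f$.
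\end{proof}

\section{Applications in Decision Theory}\label{sec:appl}

Let $Z$ be a nonempty separable metric space, and let $\Delta(Z)$ be the set of its Borel probability measures, with the topology of weak convergence. A relation $\mathcal{R}\subseteq\Delta(Z)^2$ is \emph{continuous} if it is closed, and \emph{complete} if it contains $(p,q)$ or $(q,p)$ for all $p,q$. It satisfies the \emph{independence axiom} if
$$
(p,q)\in\mathcal{R}\quad\Longleftrightarrow\quad(\alpha p+(1-\alpha)r,\ \alpha q+(1-\alpha)r)\in\mathcal{R}
$$
for all $p,q,r\in\Delta(Z)$ and $\alpha\in(0,1)$. For brevity, a reflexive relation which satisfies the independence axiom will be called \emph{affine}.

Let $X$ be the space of finite signed Borel measures $x$ on $Z$ with $x(Z)=0$, paired with $\mathrm{C}_b(Z)$ by integration, and let $\|x\|$ be the total variation norm. Every $x\in X$ is a positive multiple of a difference of lotteries. If $\mathcal{R}$ is affine, its cone $C_{\mathcal{R}}:=\{\lambda(p-q):\lambda\ge0,\ (p,q)\in\mathcal{R}\}$ satisfies
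\begin{equation}\label{eq:aumann}
(p,q)\in\mathcal{R}\quad\Longleftrightarrow\quad p-q\in C_{\mathcal{R}},
\end{equation}
see \cite[Example 4.1]{LP}. In particular, $\mathcal{R}$ is complete if and only if $C_{\mathcal{R}}$ is. The identity $C_{\mathcal{R}}=C(U,V)$ means that, for all lotteries $p,q$,
\begin{equation}\label{eq:regret}
(p,q)\in\mathcal{R}\quad\Longleftrightarrow\quad\sup_{u\in U}\,(\mathbf{E}_p[u]-\mathbf{E}_q[u])\ \ge\ \sup_{v\in V}\,(\mathbf{E}_q[v]-\mathbf{E}_p[v]).
\end{equation}
In words, the largest gain from exchanging $q$ for $p$ is at least the largest loss. If $U=V$, the two suprema have a nonnegative sum, so taking their positive parts does not affect the comparison. These positive parts are the worst-case regrets of choosing $q$ and $p$ from the menu $\{p,q\}$.

\begin{thm}\label{thm:compact}
Let $Z$ be a compact metric space. A relation $\mathcal{R}$ on $\Delta(Z)$ is affine and continuous if and only if \eqref{eq:regret} holds for some nonempty norm-compact convex sets $U,V\subseteq\mathrm{C}(Z)$.

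Such a relation is complete if and only if one can choose $U=V$.
\end{thm}

To apply Theorem \ref{thm:main}, we need a norm adapted to the relation.

\begin{lem}\label{lem:norm}
Let $Z$ be compact and let $\mathcal{R}$ be affine and continuous. Then there is a norm-compact symmetric convex $L\subseteq\mathrm{C}(Z)$ such that $h_L$ is a norm on $X$ in which $C_{\mathcal{R}}$ is closed.
\end{lem}
\begin{proof}
Let $(x_n)$ be a bounded sequence in $C_{\mathcal{R}}$ with weak$^\star$ limit $x\in\mathrm{C}(Z)^\prime$. Along a subsequence, $x_n^+$ and $x_n^-$ converge to positive measures $\alpha$ and $\beta$ with the same mass $m$, and $x=\alpha-\beta$. If $m=0$, then $x=0$. Otherwise, $(\alpha/m,\beta/m)\in\mathcal{R}$ by \eqref{eq:aumann} and continuity. In both cases $x\in C_{\mathcal{R}}$. As the balls of $\mathrm{C}(Z)^\prime$ are weak$^\star$ metrizable, $C_{\mathcal{R}}$ meets each closed ball in a weak$^\star$ closed set.

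By the Banach--Dieudonn\'e theorem \cite[\S 21.10]{Kothe}, every set with this property, convex or not, is closed for uniform convergence on norm-compact subsets of $\mathrm{C}(Z)$. Hence, for each $(p,q)\notin\mathcal{R}$, there is a compact symmetric $K\subseteq\mathrm{C}(Z)$ such that
$$
B:=\{x\in X:\ h_K(x-(p-q))<1\}
$$
is disjoint from $C_{\mathcal{R}}$. By compactness of $K$, the set $\{(p^\prime,q^\prime):p^\prime-q^\prime\in B\}$ is open in $\Delta(Z)^2$. Countably many of these sets cover the complement of $\mathcal{R}$. Let $(K_j,B_j)$, $j\ge1$, be the corresponding pairs.

Let $K_0$ be a compact symmetric set with dense span in $\mathrm{C}(Z)$. Choose $\varepsilon_j>0$ so that $\varepsilon_jK_j$ lies in the ball of radius $2^{-j}$. Then $\bigcup_{j\ge0}\varepsilon_jK_j$ is relatively compact, so its closed convex hull $L$ is compact. Since $h_L\ge\varepsilon_jh_{K_j}$ for all $j$, the seminorm $h_L$ is a norm and each $B_j$ is $h_L$-open. The set $X\setminus C_{\mathcal{R}}$ is the union of the positive multiples of the sets $B_j$, so it is $h_L$-open too.
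\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compact}]
\textsc{If part.} The two suprema in \eqref{eq:regret} are positively homogeneous functions of $p-q$, so $\mathcal{R}$ is affine. By compactness of $U$ and $V$, they are continuous in $(p,q)$. If $U=V$, completeness is obvious.

\medskip

\textsc{Only If part.} Take $L$ as in Lemma \ref{lem:norm}. The normed space $(X,h_L)$ embeds isometrically in $\mathrm{C}(L)$, so it is separable. The functionals on $X$ induced by $L$ form a weak$^\star$ compact convex set with support function $h_L$. By separation, this set is the whole dual unit ball.

By Corollary \ref{cor:spaces}, $C_{\mathcal{R}}=C(U_0,V_0)$ for some bounded weak$^\star$ compact convex subsets $U_0,V_0$ of the dual of $(X,h_L)$. After a common rescaling, they lie in the unit ball. Let $U$ and $V$ be the sets of those functions in $L$ which induce elements of $U_0$ and $V_0$, respectively. They are closed convex subsets of $L$ and satisfy \eqref{eq:regret}. If $\mathcal{R}$ is complete, apply Lemma \ref{lem:symmetric}.
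\end{proof}

\begin{example}
Formula \eqref{eq:regret} contains the known one-set models. The choice $U=\{0\}$ is unanimity over $V$, as in \cite{DMO}, and $V=\{0\}$ gives the justifiable preferences of \cite{HOR, LT}. The choice $U=V=\{u\}$ is expected utility. For a cycle, take $Z=\{a,b,c\}$ and let $U=V$ be the convex hull of $(3,1,0)$, $(0,3,1)$, and $(1,0,3)$. Then $b$ is strictly preferred to $a$, $c$ to $b$, and $a$ to $c$: each time the largest gain is $3$ and the largest loss is $2$.
\end{example}

On noncompact prize spaces, Evren \cite{Evren08} showed that a continuous affine preorder need not be the unanimity relation of any set of continuous utilities. In contrast, two sets always suffice, and one of them can be fixed in advance.

\begin{thm}\label{thm:separable}
Let $Z$ be a separable metric space. There is a uniformly bounded convex $V\subseteq\mathrm{C}_b(Z)$ such that a continuous relation $\mathcal{R}$ on $\Delta(Z)$ is affine if and only if \eqref{eq:regret} holds for some nonempty convex $U\subseteq V$.

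Moreover, a continuous relation is affine and complete if and only if \eqref{eq:regret} holds with the same nonempty uniformly bounded convex $W\subseteq\mathrm{C}_b(Z)$ on both sides.
\end{thm}
\begin{proof}
The \textsc{If} parts are immediate. For the converse, give $Z$ a totally bounded compatible metric, with compact completion $\widehat Z$. Let $(\varphi_i)_{i\ge1}$ be the restrictions to $Z$ of a dense sequence in the unit ball of $\mathrm{C}(\widehat Z)$. Let $V$ be the closed convex hull of the functions
$$
t_0u+\sum\nolimits_{i\ge1}2^{-i}t_i\varphi_i,\qquad u\in\mathrm{C}_b(Z),\quad\|u\|_\infty\le1,\quad\sum\nolimits_{i\ge0}t_i^2\le1.
$$
Then $N:=h_V$ is the norm given by $N(x)^2=\|x\|^2+\sum_i4^{-i}\langle x,\varphi_i\rangle^2$.

Let $\mathcal{R}$ be affine and continuous. By Lemmas \ref{lem:rotund} and \ref{lem:symmetric}, it is enough to check \eqref{eq:rotund} for $C_{\mathcal{R}}$. Take $x$ and $(c_n)$ as in its hypothesis. Since
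$$
4-N(x+c_n)^2\ge(\|x\|-\|c_n\|)^2+\sum\nolimits_i4^{-i}\langle x-c_n,\varphi_i\rangle^2,
$$
we have $\|c_n\|\to\|x\|$ and $\langle c_n,\varphi_i\rangle\to\langle x,\varphi_i\rangle$ for all $i$.

Push all measures forward to $\widehat Z$. This preserves Jordan decompositions and norms, because the Borel sets of $Z$ are the traces of those of $\widehat Z$. Along a subsequence, $c_n^+\to\alpha$ and $c_n^-\to\beta$ weakly on $\widehat Z$. Here $\alpha-\beta=x$ and $\|\alpha\|+\|\beta\|=\|x\|$, which forces $\alpha=x^+$ and $\beta=x^-$. Hence the lotteries $2c_n^\pm/\|c_n\|$ converge to $2x^\pm/\|x\|$ against all bounded uniformly continuous functions on $Z$. By the portmanteau theorem, they converge in $\Delta(Z)$. Continuity and \eqref{eq:aumann} give $x\in C_{\mathcal{R}}$.
\end{proof}

In Theorem \ref{thm:separable}, continuity is a hypothesis and not a consequence of the representation. It is a consequence if the sets are uniformly bounded and equicontinuous, since weak convergence is uniform over such sets \cite[Theorem II.6.8]{Partha}. We now determine when this can be arranged.

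\begin{prop}\label{prop:equicontinuous}
For a separable metric space $Z$, the following are equivalent\textup{:}
\begin{enumerate}
\item\label{e1} $Z$ is compact or discrete\textup{;}
\item\label{e2} every complete continuous affine relation on $\Delta(Z)$ satisfies \eqref{eq:regret} with $U=V$ uniformly bounded and equicontinuous.
\end{enumerate}
\end{prop}
\begin{proof}
\ref{e1} $\implies$ \ref{e2}. Use Theorem \ref{thm:compact} if $Z$ is compact, and Theorem \ref{thm:separable} if it is discrete.

\medskip

\ref{e2} $\implies$ \ref{e1}. Suppose that $Z$ is neither compact nor discrete. Then there are distinct points $t_k\neq o$ with $t_k\to o$. There is also an infinite closed discrete set disjoint from $\{o,t_1,t_2,\ldots\}$, which we enumerate as $z_0$ and $z_{n,k}$, with $n,k\ge1$. Choose continuous functions $\varphi,\psi_{n,k},\chi_k:Z\to[0,1]$, equal to $1$ at $z_0,z_{n,k},t_k$, respectively, whose supports are pairwise disjoint and miss $o$. Taking them in balls with vanishing radii, we can assume that the supports of the $\psi_{n,k}$ form a locally finite family. Define
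$$
\Psi(x):=\sup_{n,k}\ \min\Big\{n|\langle x,\psi_{n,k}\rangle|,\ \frac1n|\langle x,\chi_k\rangle|\Big\}.
$$

We claim that $(p,q)\mapsto\Psi(p-q)$ is continuous. Let $(p_j,q_j)\to(p,q)$. In $\Psi(p_j-q_j)$, the terms with $n>n_0$ are at most $1/n_0$. Those with $n\le n_0$ and $k>k_0$ are at most $n_0(p_j+q_j)(F)$, where $F$ is the union of the supports of the corresponding $\psi_{n,k}$. Since $F$ is closed, $\limsup_j(p_j+q_j)(F)\le(p+q)(F)$, and the latter tends to $0$ as $k_0\to\infty$. The same bounds hold at $(p,q)$, and the finitely many remaining terms are continuous. This proves the claim.

Set $P:=\{x\in X:\langle x,\varphi\rangle>\Psi(x)\}$. Then $\mathcal{R}:=\{(p,q):q-p\notin P\}$ is complete, continuous, and affine. If \ref{e2} holds for $\mathcal{R}$ with a set $W$, then $g(x):=h_W(x)-h_W(-x)$ is positive exactly on $P$. Consider
$$
e:=\delta_{z_0}-\delta_o\quad\text{and}\quad x_{n,k}:=e+n(\delta_{t_k}-\delta_o)+\tfrac1n(\delta_{z_{n,k}}-\delta_o).
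$$
We have $e\in P$, while $x_{n,k}\notin P$ because $\Psi(x_{n,k})\ge1=\langle x_{n,k},\varphi\rangle$. Therefore
$$
0<g(e)\le g(e)-g(x_{n,k})\le2n\sup_{u\in W}|u(t_k)-u(o)|+\frac4n\sup_{u\in W}\|u\|_\infty.
$$
Letting $k\to\infty$ and then $n\to\infty$, we reach a contradiction.
\end{proof}

\begin{rmk}
Take $Z=\mathbf{R}$. The set of all $x_{n,k}$ meets each bounded uniformly tight set of measures in a finite set. Yet $e$ lies in its closure for uniform convergence on uniformly bounded equicontinuous sets. Hence the Banach--Dieudonn\'e theorem used in Lemma \ref{lem:norm} does not extend to $\mathrm{C}_b(\mathbf{R})$ with the strict topology, contrary to the statement of \cite[Theorem 1.7]{Kraaij}.
\end{rmk}

We turn to voting. We say that $\mathcal{R}$ is the \emph{majority relation} of a probability measure $\mu$ on a space of utilities if, for all $p,q$,
$$
(p,q)\in\mathcal{R}\quad\Longleftrightarrow\quad\mu\{u:\mathbf{E}_p[u]>\mathbf{E}_q[u]\}\ \ge\ \mu\{u:\mathbf{E}_q[u]>\mathbf{E}_p[u]\}.
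$$

\begin{thm}\label{thm:mcgarvey}
Let $Z$ be a separable metric space.
\begin{enumerate}
\item\label{g1} If $Z$ is finite, a relation on $\Delta(Z)$ is complete, continuous, and affine if and only if it is the majority relation of an absolutely continuous probability measure on $\mathbf{R}^Z$.
\item\label{g2} If $Z$ is infinite, some complete continuous affine relation on $\Delta(Z)$ is not the majority relation of any probability measure on $\mathrm{C}_b(Z)$.
\end{enumerate}
\end{thm}
\begin{proof}
\ref{g1}. Majority relations are complete and affine. If $\mu$ is absolutely continuous, then $M_\mu$ is continuous on $X\setminus\{0\}$ by dominated convergence, so the relation is continuous.

Conversely, $C_{\mathcal{R}}$ is closed by Lemma \ref{lem:norm}. Fix $o\in Z$ and identify $X^\prime$ with $\{u\in\mathbf{R}^Z:u(o)=0\}$. Theorem \ref{thm:nuclear} gives an absolutely continuous electorate on this hyperplane. Adding an independent Gaussian constant to each utility yields the required measure on $\mathbf{R}^Z$.

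\medskip

\ref{g2}. Choose points $o,t_0,t_1,\ldots$ and continuous functions $\chi_i:Z\to[0,1]$ with pairwise disjoint supports such that $\chi_i(t_i)=1$ and $\chi_i(o)=0$. Set
$$
P:=\Big\{x\in X:\ \langle x,\chi_0\rangle>\sum\nolimits_{i\ge1}i^{-1/4}|\langle x,\chi_i\rangle|\Big\}.
$$
The series converges uniformly on $\{\|x\|\le2\}$, because $\sum_i|\langle x,\chi_i\rangle|\le\|x\|$. Hence $\{(p,q):q-p\notin P\}$ is complete, continuous, and affine.

Suppose that it is the majority relation of $\mu$, that is, $P=\{M_\mu>0\}$. Let $\delta$ be given by Lemma \ref{lem:stable} for $e:=\delta_{t_0}-\delta_o\in P$. With independent uniform signs $\varepsilon_i$, define
$$
z_n:=n^{-3/4}\sum\nolimits_{i=1}^n\varepsilon_i(\delta_{t_i}-\delta_o).
$$
For every choice of signs, neither $e+z_n$ nor $e-z_n$ lies in $P$, since $n^{-3/4}\sum_{i\le n}i^{-1/4}\ge1$. On the other hand, for each $u\in\mathrm{C}_b(Z)$, the mean of $\langle z_n,u\rangle^2$ over the signs is at most $4\|u\|_\infty^2/\sqrt n$. By Chebyshev's inequality and dominated convergence, the mean of $\mu\{u:|\langle z_n,u\rangle|\ge\delta\}$ tends to $0$. So this measure is less than $\delta$ for some $n$ and some choice of signs, which contradicts Lemma \ref{lem:stable}.
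\end{proof}

Majority representations are again available on countably many prizes if only finitely supported lotteries are compared, as in \cite{Leonetti}.

\begin{cor}
Let $Z$ be countable, and let $\mathcal{R}$ be a complete affine relation on the finitely supported lotteries on $Z$. If the restriction of $\mathcal{R}$ to $\Delta(F)$ is continuous for each nonempty finite $F\subseteq Z$, then $\mathcal{R}$ is the majority relation of a probability measure on $\mathbf{R}^Z$.
\end{cor}
\begin{proof}
Give the space $X_0$ of finitely supported elements of $X$ its finest locally convex topology. Its dual can be identified with the functions in $\mathbf{R}^Z$ which vanish at a fixed prize. As a countable direct sum of lines, $X_0$ is nuclear and hereditarily Lindel\"of. Moreover, a subset of $X_0$ is closed as soon as its intersections with all finite-dimensional subspaces are closed \cite{KK}. By Lemma \ref{lem:norm}, this applies to $C_{\mathcal{R}}$. Now use Theorem \ref{thm:nuclear}.
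\end{proof}

Next, let $\Omega$ be a nonempty finite set of states, and give the set $\Delta(Z)^\Omega$ of Anscombe--Aumann acts the product of the weak topologies. For an act $f$ and $u\in\mathrm{C}(Z\times\Omega)$, write $\mathbf{E}_f[u]:=\sum_\omega\mathbf{E}_{f(\omega)}[u(\cdot,\omega)]$. As in \cite[Corollary 4.4]{LP}, utilities are state dependent; we do not address state independence.

\begin{cor}
Let $Z$ be a compact metric space. A relation $\mathcal{R}$ on $\Delta(Z)^\Omega$ is affine and continuous if and only if \eqref{eq:regret} holds, with acts in place of lotteries, for some nonempty norm-compact convex $U,V\subseteq\mathrm{C}(Z\times\Omega)$. Such a relation is complete if and only if one can choose $U=V$.
\end{cor}
\begin{proof}
The \textsc{If} parts are checked as in Theorem \ref{thm:compact}. For the converse, regard $X^\Omega\supseteq C_{\mathcal{R}}$ as a space of measures on $Z\times\Omega$. Let $\mathcal{S}$ be the affine relation on $\Delta(Z\times\Omega)$ defined by $p-q\in C_{\mathcal{R}}$. Fix $o\in Z$ and associate with $p\in\Delta(Z\times\Omega)$ the act
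$$
f_p(\omega):=p(\cdot\times\{\omega\})+(1-p(Z\times\{\omega\}))\,\delta_o,
$$
which depends continuously on $p$. Then $(p,q)\in\mathcal{S}$ if and only if $p$ and $q$ have the same marginal on $\Omega$ and $(f_p,f_q)\in\mathcal{R}$. So $\mathcal{S}$ is continuous, and Theorem \ref{thm:compact} provides $U$ and $V$. If $\mathcal{R}$ is complete, apply Lemma \ref{lem:symmetric} in $X^\Omega$.
\end{proof}

Finally, on $\ell_\infty$ the families in \eqref{eq:coalitional} cannot be replaced by two bounded sets, even for monotone preferences.

\begin{cor}
There is a norm-closed complete cone $C\subseteq\ell_\infty$ with $C+\ell_\infty^+\subseteq C$ such that $C\neq C(U,V)$ for all bounded $U,V\subseteq\ell_\infty^\prime$.
\end{cor}
\begin{proof}
The subspace $X_1:=\{x\in\ell_\infty:x_{2n}=-x_{2n-1}\text{ for all }n\}$ is isometric to $\ell_\infty$, and $\|x\|=\sup x$ on $X_1$. By Corollary \ref{cor:spaces} and Lemma \ref{lem:symmetric}, it contains a closed cone $D$, complete in $X_1$, which is not represented by any bounded pair. Let $P_1:=X_1\setminus(-D)$, let $d$ be the distance from $-D$, and set
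$$
P:=\{x\in\ell_\infty:\ \sup(a-x)<d(a)/2\ \text{ for some }a\in P_1\}.
$$
Then $P$ is an open cone, $P+\ell_\infty^+\subseteq P$, and $P\cap X_1=P_1$.

If $x$ and $-x$ were both in $P$, with witnesses $a,b\in P_1$, we would get $\|a+b\|=\sup(a+b)<(d(a)+d(b))/2$. This is impossible: $-a$ and $-b$ lie in $-D$, so both $d(a)$ and $d(b)$ are at most $\|a+b\|$. Hence $C:=\ell_\infty\setminus(-P)$ is a closed complete cone with $C+\ell_\infty^+\subseteq C$ and $C\cap X_1=D$. A bounded pair representing $C$ would restrict to one representing $D$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aumann} R.~J. Aumann, \emph{Utility theory without the completeness axiom}, Econometrica \textbf{30} (1962), 445--462.

\bibitem{DGZ} R.~Deville, G.~Godefroy, and V.~Zizler, \emph{Smoothness and renormings in Banach spaces}, Longman, Harlow, 1993.

\bibitem{DMO} J.~Dubra, F.~Maccheroni, and E.~A. Ok, \emph{Expected utility theory without the completeness axiom}, J. Econom. Theory \textbf{115} (2004), 118--133.

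\bibitem{Evren08} \"O.~Evren, \emph{On the existence of expected multi-utility representations}, Econom. Theory \textbf{35} (2008), 575--592.

\bibitem{Evren14} \"O.~Evren, \emph{Scalarization methods and expected multi-utility representations}, J. Econom. Theory \textbf{151} (2014), 30--63.

\bibitem{GK} E.~Gautier and Y.~Kitamura, \emph{Nonparametric estimation in random coefficients binary choice models}, Econometrica \textbf{81} (2013), 581--607.

\bibitem{HOR} K.~Hara, E.~A. Ok, and G.~Riella, \emph{Coalitional expected multi-utility theory}, Econometrica \textbf{87} (2019), 933--980.

\bibitem{Hayashi} T.~Hayashi, \emph{Regret aversion and opportunity dependence}, J. Econom. Theory \textbf{139} (2008), 242--268.

\bibitem{KK} S.~Kakutani and V.~Klee, \emph{The finite topology of a linear space}, Arch. Math. \textbf{14} (1963), 55--58.

\bibitem{Kothe} G.~K\"othe, \emph{Topological vector spaces I}, Springer, New York, 1969.

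\bibitem{Kraaij} R.~Kraaij, \emph{A Banach--Dieudonn\'e theorem for the space of bounded continuous functions on a separable metric space with the strict topology}, arXiv:1602.01587, version of February 2016.

\bibitem{LT} E.~Lehrer and R.~Teper, \emph{Justifiable preferences}, J. Econom. Theory \textbf{146} (2011), 762--774.

\bibitem{Leonetti} P.~Leonetti, \emph{Expected multi-utility representations of preferences over lotteries}, arXiv:2210.04739.

\bibitem{LP} P.~Leonetti and G.~Principi, \emph{Representations of cones and applications to decision theory}, arXiv:2209.06310, version of September 2022.

\bibitem{McGarvey} D.~C. McGarvey, \emph{A theorem on the construction of voting paradoxes}, Econometrica \textbf{21} (1953), 608--610.

\bibitem{MOT} A.~Molt\'o, J.~Orihuela, and S.~Troyanski, \emph{Locally uniformly rotund renorming and fragmentability}, Proc. London Math. Soc. (3) \textbf{75} (1997), 619--640.

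\bibitem{Partha} K.~R. Parthasarathy, \emph{Probability measures on metric spaces}, Academic Press, New York, 1967.

\bibitem{Pietsch} A.~Pietsch, \emph{Nuclear locally convex spaces}, Springer, Berlin, 1972.

\bibitem{Raja} M.~Raja, \emph{On locally uniformly rotund norms}, Mathematika \textbf{46} (1999), 343--358.

\bibitem{Rubin} B.~Rubin, \emph{Inversion and characterization of the hemispherical transform}, J. Anal. Math. \textbf{77} (1999), 105--128.

\bibitem{Savage} L.~J. Savage, \emph{The theory of statistical decision}, J. Amer. Statist. Assoc. \textbf{46} (1951), 55--67.

\bibitem{Schneider} R.~Schneider, \emph{Convex bodies: the Brunn--Minkowski theory}, 2nd ed., Cambridge University Press, Cambridge, 2014.

\bibitem{Stone} A.~H. Stone, \emph{Paracompactness and product spaces}, Bull. Amer. Math. Soc. \textbf{54} (1948), 977--982.

\bibitem{Stoye} J.~Stoye, \emph{Axioms for minimax regret choice correspondences}, J. Econom. Theory \textbf{146} (2011), 2226--2251.

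\end{thebibliography}

\end{document}
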